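# The Angle Condition for Split Variational Inclusion and Constrained Convex Minimization Problems: Rates, Length, and Limits of the Iterates

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study iterations with constant parameters that compose finitely many projections, convex gradient steps of size less than $2/L$, and resolvent steps of monotone operators of bounded angle. If a fixed point exists, the $n$th step is $O(1/n)$ in every Hilbert space, and the orbit has finite length in finite dimension. For the split inclusion step, an angle condition is necessary and sufficient for this rate to hold uniformly over linear operators and translations. For cyclic projections onto $m\ge2$ intersecting convex sets, the worst relative infeasibility after $n\ge m^2$ cycles has exact order $m/\sqrt n$. For intersecting rational polyhedra, the limit can be located within $\varepsilon$ times the initial distance to the intersection, in time polynomial in the input length and $1/\varepsilon$.

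## 1. Introduction

A common solution of several convex problems is usually sought by attaching a nonexpansive mapping to each problem and iterating the composition. The analysis then uses only that the composition is averaged. We show that much more survives composition, and we identify the condition responsible.

Let $H_1,H_2$ be real Hilbert spaces, $A:H_1\to H_2$ a bounded linear operator, and $B_i:H_i\to2^{H_i}$ maximal monotone mappings with resolvents $J_\lambda^{B_i}=(I+\lambda B_i)^{-1}$. The *split variational inclusion problem* asks for $x$ with
$$0\in B_1x,\qquad 0\in B_2(Ax).\tag{1}$$
Its solution set is denoted by $\Gamma$. Byrne et al. [1] solved it by iterating $J_\lambda^{B_1}(I+\xi A^*(J_\lambda^{B_2}-I)A)$. The *constrained convex minimization problem* is
$$\text{minimize }\{f(x):x\in C\},\tag{2}$$
where $C\subseteq H_1$ is nonempty, closed and convex, and $f:H_1\to\mathbb R$ is convex with $L$-Lipschitzian gradient. Its solution set is denoted by $U$.

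In 2014, Deepho and Kumam [2] combined (1) and (2) through the mapping
$$W=S\,J_\lambda^{B_1}\big(I+\xi A^*(J_\lambda^{B_2}-I)A\big),\qquad P_C(I-\gamma\nabla f)=\beta I+(1-\beta)S,\tag{3}$$
where $\beta=(2-\gamma L)/4$. They built an implicit and an explicit hybrid steepest descent method on it. The oldest composition of this kind is that of *cyclic projections* onto nonempty closed convex sets,
$$x_{n+1}=P_{C_m}\cdots P_{C_1}x_n.\tag{4}$$

For an averaged mapping with a fixed point, $\|x_{n+1}-x_n\|=O(n^{-1/2})$, and this order is attained by resolvents [3]. At the last iterate it gives only $O(n^{-1/4})$ for the residuals of the separate problems; see [4] for (4). Anchoring gives the fixed point residual $O(1/n)$ [5], but changes the iteration and, in general, its limit.

Descent on a single convex function behaves better. Its flow has speed $O(1/t)$ [6] and, in finite dimension, finite length [7]. Böhm and Daniilidis [8] proved finite length for proximal gradient steps of size at most $1/L$, and hence for (4) with $m=2$. These arguments use an objective function. Baillon et al. [9] showed that for $m\ge3$ no objective function characterizes the cycles of (4).

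For *linear subspaces*, numerical ranges replace the objective and give $O(1/n)$ steps; see [10–13]. In that case Swartworth et al. [14] bounded the mean squared distance to the subspaces by $O(m^2/n)$, while Evron et al. [15] gave a lower bound of order $m/n$. For convex sets without any fixed point assumption, Bauschke [16] proved that the steps of (4) tend to zero, and Kohlenbach [17] obtained a polynomial rate.

In this paper, motivated by [2, 8–11], we introduce a class of nonlinear mappings that is closed under composition. It contains (4), and it contains (3) when $B_1,B_2$ have bounded angle, $\xi\|A\|^2\le1$ and $1/L\le\gamma<2/L$. We prove the following results.

- Every mapping in the class that has a fixed point has $O(1/n)$ steps (Theorem 7) and, in $\mathbb R^d$, orbits of finite length (Theorem 9).
- The split step has this rate, uniformly over $A$ and over translations of $B_2$, if and only if $I-J_\lambda^{B_2}$ has bounded angle (Theorem 11).
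- The bound $O(m^2/n)$ holds for all intersecting closed convex sets. For $n\ge m^2$ it is attained by subspaces, which closes the gap between [14] and [15] (Theorem 12).
- Restarting the implicit method of [2] follows exponentially many explicit steps (Theorem 13). Consequently the limit of (4) can be approximated in polynomial time for any number of intersecting rational polyhedra (Corollary 14).

All parameters in (3) are constant. Norm convergence in infinite dimension is not asserted, and it can fail [18].

## 2. Preliminaries

Throughout, $H$ is a real Hilbert space, $\operatorname{Fix}(T)$ is the fixed point set of $T$, and $d(x,C)$ is the distance from $x$ to $C$. A mapping $G$ is *$\nu$-ism* if $\langle Gx-Gy,x-y\rangle\ge\nu\|Gx-Gy\|^2$ for all $x,y$. The mapping $I-J_\lambda^B$ is $1$-ism, and $\nabla f$ is $(1/L)$-ism [19].

Mappings act on triples $X=(x_1,x_2,x_3)$ componentwise. With indices modulo $3$, put
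$$(Y|X)=\sum_{i<j}\langle y_i-y_j,x_i-x_j\rangle,\qquad |X|^2=(X|X),$$
$$[Y,X]=\sum_{i}\langle y_i+y_{i+1},x_i-x_{i+1}\rangle=\langle y_3-y_1,x_2-x_1\rangle-\langle y_2-y_1,x_3-x_1\rangle.$$
The bracket is bilinear, $[X,X]=0$, and $|[Y,X]|\le|Y|\,|X|$. Exchanging two indices changes its sign.

**Definition 1.** A monotone mapping $B$ has *bounded angle*, with constant $\sigma\ge1$, if
$$|[Y,X]|\le\sigma\,(Y|X)\qquad\text{whenever } y_i\in Bx_i\ (i=1,2,3).$$

Since $2\sum_i\langle y_i,x_i-x_{i+1}\rangle=(Y|X)+[Y,X]$, the case $\sigma=1$ is exactly $3$-cyclic monotonicity. It therefore includes all subdifferentials and normal cones. An $\eta$-strongly monotone, $k$-Lipschitzian mapping has constant $k/\eta$, and the property passes to sums and inverses. It is a symmetric variant of the angle-boundedness of Brezis and Browder [20], a classical substitute for a potential; see [19] and, for evolution equations, [21].

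**Definition 2.** For $T:H\to H$ write $G=I-T$ and
$$E(x,y)=\|x-y\|^2-\|Tx-Ty\|^2,\qquad E(X)=|X|^2-|TX|^2.$$
We call $T$ *$\kappa$-sectorial*, where $\kappa\ge1$, if for all $x,y,X$,
$$\|Gx-Gy\|^2\le\kappa E(x,y),\tag{5}$$
$$|[GX,X]|\le\kappa E(X).\tag{6}$$

Condition (5) says that $T$ is $\kappa/(1+\kappa)$-averaged, and its behavior under composition is well known. Condition (6) is a nonlinear form of the numerical range condition of [10, 11].

**Proposition 3.** *The following statements hold.*

(i) *If $G$ is $(1/\theta)$-ism, $1\le\theta<2$, and has angle constant $\sigma$, then $I-G$ is $\max\{\sigma,\theta\}/(2-\theta)$-sectorial.*

(ii) *If $T_i$ is $\kappa_i$-sectorial, then $T_2T_1$ is $(\kappa_1+\kappa_2)$-sectorial.*

(iii) *If $I-G$ is $\kappa$-sectorial, $\nu\ge1$ and $(\nu-1)\kappa<1$, then $I-\nu G$ is $\nu\kappa/(1-(\nu-1)\kappa)$-sectorial.*

(iv) *Let $B$ be maximal monotone and $\Psi=I-J_\lambda^B$. If $B$ has angle constant $\sigma$, so does $\Psi$. If $\Psi$ has angle constant $\sigma$, $\xi>0$ and $\xi\|A\|^2\le1$, then $J_\lambda^B$ and $I-\xi A^*\Psi A$ are $\sigma$-sectorial.*

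*In particular, projections and proximal mappings are $1$-sectorial.*

*Proof.* (i) We have
$$E(x,y)=2\langle Gx-Gy,x-y\rangle-\|Gx-Gy\|^2\ge(2-\theta)\langle Gx-Gy,x-y\rangle.\tag{7}$$
This gives (5), and summing over the three pairs of a triple gives (6).

(ii) Here $G=G_1+G_2T_1$ and $E=E_1+E_2$, where $E_2$ is evaluated at the images under $T_1$. Now (5) follows from
$$\big(\sqrt{\kappa_1E_1}+\sqrt{\kappa_2E_2}\big)^2\le(\kappa_1+\kappa_2)(E_1+E_2).$$
Since $X=T_1X+G_1X$,
$$[GX,X]=[G_1X,X]+[G_2T_1X,T_1X]+[G_2T_1X,G_1X].$$
Its absolute value is at most $\kappa_1E_1+\kappa_2E_2+\sqrt{\kappa_1\kappa_2E_1E_2}$, so the same inequality gives (6).

(iii) For $I-\nu G$, the quantity $E$ becomes $\nu E-\nu(\nu-1)\|Gx-Gy\|^2\ge\nu(1-(\nu-1)\kappa)E$. The left sides of (5) and (6) are multiplied by at most $\nu^2$.

(iv) Write $J=J_\lambda^B$. Since $X=JX+\Psi X$ and $\Psi x\in\lambda B(Jx)$,
$$|[\Psi X,X]|=|[\Psi X,JX]|\le\sigma(\Psi X|JX)\le\sigma(\Psi X|X).$$
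The mapping $G=\xi A^*\Psi A$ is $1$-ism, with $[GX,X]=\xi[\Psi AX,AX]$ and $(GX|X)=\xi(\Psi AX|AX)$. Apply (i). The choice $A=I$, $\xi=1$ gives $J$. ∎

The next lemma is a discrete version of a theorem of Daniilidis et al. [22]. Its proof is the mean width argument of [7].

**Lemma 4** (cf. [7, 22]). *Let $\epsilon=1/(2d+2)$, and let $\{y_k\}\subset\mathbb R^d$ be bounded with*
$$\|y_j-y_l\|\le\|y_i-y_l\|+\epsilon\|y_i-y_j\|,\qquad i<j<l.\tag{8}$$
*Then $\sum_k\|y_{k+1}-y_k\|\le c_d\operatorname{diam}\{y_k\}$, where $c_d$ depends only on $d$.*

*Proof.* Fix $i$ with $y_{i+1}\ne y_i$, and put $v_l=y_l-y_i$ for $l>i$. By (8), $\|v_{i+1}\|\le2\|v_l\|+\epsilon\|v_{i+1}\|$, so $\|v_l\|\ge\|v_{i+1}\|/3$.

Squaring (8) shows that the unit vectors $v_l/\|v_l\|$ have pairwise inner products at least $-\epsilon$. By Carathéodory's theorem, each point of their convex hull has squared norm at least $1/(d+1)-\epsilon=\epsilon$. Normalizing the point of least norm in the closed hull gives a unit vector $w$ with $\langle w,v_l\rangle\ge\sqrt\epsilon\,\|v_l\|$ for all $l>i$.

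For a unit vector $u$, let $\phi_i(u)=\inf_{l\ge i}\langle u,y_l\rangle$. This is nondecreasing in $i$, and its total increase is at most the diameter. If $\|u-w\|\le\sqrt\epsilon/2$, then
$$\phi_{i+1}(u)-\phi_i(u)\ge\inf_{l>i}\langle u,v_l\rangle\ge\tfrac16\sqrt\epsilon\,\|y_{i+1}-y_i\|.$$
Integrate over the unit sphere and sum over $i$. ∎

For a nonexpansive $T$ and an integer $\ell\ge1$, let $Q_\ell u$ be the unique solution $y$ of
$$y=\alpha u+(1-\alpha)Ty,\qquad\alpha=1/(1+\ell).\tag{9}$$
This is Browder's implicit step. For $T=W$ it is the implicit step of [2] with a constant viscosity term and the identity as steepest descent operator.

**Lemma 5** (cf. [23]). *The mapping $Q_\ell$ is nonexpansive, and $\|Q_\ell^kx-T^{k\ell}x\|\le\sqrt{2k}\,\ell\,\|x-Tx\|$.*

*Proof.* Put $\delta=\|x-Tx\|$. Nonexpansivity and the bound $\|Q_\ell x-x\|\le\ell\delta$ follow directly from (9). The numbers $a_{k,n}=\|Q_\ell^kx-T^nx\|^2$ therefore satisfy
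$$a_{k,0}\le(k\ell\delta)^2,\qquad a_{0,n}\le(n\delta)^2,\qquad a_{k,n}\le\alpha a_{k-1,n}+(1-\alpha)a_{k,n-1}.$$
The array $\delta^2\big((k\ell-n)^2+k\ell(\ell+1)\big)$ dominates these boundary values and satisfies the recursion with equality. Hence it dominates $a_{k,n}$. Take $n=k\ell$. ∎

**Lemma 6** (see [24, 25]). (i) *If polyhedra $C_1,\dots,C_m$ are given by rational inequalities and have nonempty intersection $\Omega$, then $d(x,\Omega)\le2^s\max_id(x,C_i)$ for all $x$, where $s$ is a fixed polynomial in the input length.*

(ii) *A solvable convex quadratic program with rational data can be solved exactly in polynomial time.*

Part (i) is Hoffman's inequality, with its constant estimated by Cramer's rule.

## 3. Main Results

In the rest of the paper we write
$$x_n=T^nx_0,\qquad\delta_n=\|x_{n+1}-x_n\|,\qquad\rho_n=\max_{h\le n}\|x_h-x_0\|.$$
For nonexpansive $T$ and each $h$, the sequence $\|x_{n+h}-x_n\|$ is nonincreasing in $n$.

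### 3.1. An Explicit Iteration Method

**Theorem 7.** *Let $T:H\to H$ be $\kappa$-sectorial and put $K=45\kappa$. For every $x_0\in H$ and $n\ge1$,*
$$n\delta_n\le K\rho_n\le11K^2\|x_n-x_0\|.\tag{10}$$
*In particular, if $\operatorname{Fix}(T)\ne\emptyset$, then*
$$\|x_{n+1}-x_n\|\le\frac{90\,\kappa\,d(x_0,\operatorname{Fix}(T))}{n}.\tag{11}$$

*Proof.* We compare the work of $G$ along the orbit with its work along a chord, by cutting the enclosed polygon into dyadic triangles, as in Young integration. Put
$$c_h(n)=\tfrac12\langle Gx_n+Gx_{n+h},x_n-x_{n+h}\rangle,\qquad E_h(n)=E(x_n,x_{n+h})\ge0.$$

*Step 1.* Show that, for $s\ge0$ and $N\in\{1,2,4,\dots\}$,
$$N\delta_{s+2N}^2\le5\kappa\,\delta_s\,\rho_N.\tag{12}$$
We may assume $\delta_s>0$. Applying (6) to $(x_n,x_{n+h},x_{n+2h})$ gives
$$c_h(n)+c_h(n+h)\le c_{2h}(n)+\tfrac\kappa2\big(E_h(n)+E_h(n+h)+E_{2h}(n)\big).\tag{13}$$
Since $x_n-x_{n+1}=Gx_n$, condition (5) gives
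$$c_1(n)=\tfrac14\big(3\delta_n^2+\delta_{n+1}^2-\|Gx_n-Gx_{n+1}\|^2\big)\ge\delta_{n+1}^2-\tfrac\kappa4E_1(n).\tag{14}$$
Moreover, $E_h(n)$ telescopes in $n$. Thus, for $h\le N$,
$$\sum_{n\ge s}E_h(n)\le\|x_{s+h}-x_s\|^2\le\min\{h\delta_s,\rho_N\}^2.\tag{15}$$

For $s\le a<s+N$ and $h\in\{1,2,4,\dots,N\}$, set
$$\mathcal C_h(a)=\sum_{0\le i<N/h}c_h(a+ih),\qquad\mathcal E_h(a)=\sum_{0\le i<N/h}E_h(a+ih).$$
By (13), $\mathcal C_h\le\mathcal C_{2h}+\frac\kappa2(\mathcal E_h+\mathcal E_{2h})$ for $h<N$. By (14), $\mathcal C_1\ge N\delta_{s+2N}^2-\frac\kappa4\mathcal E_1$. Also $\mathcal C_N(a)=c_N(a)\le\delta_s\rho_N$. Adding these inequalities yields
$$N\delta_{s+2N}^2\le\delta_s\rho_N+\kappa\sum_{h=1,2,4,\dots,N}\mathcal E_h(a).\tag{16}$$
We average (16) over the $N$ values of $a$. Using (15) once for each $i$, we get
$$\frac1N\sum_a\mathcal E_h(a)\le\min\{h\delta_s^2,\ \rho_N^2/h\}.$$
The dyadic values $h\le\rho_N/\delta_s$ contribute at most $2\delta_s\rho_N$ in total, and so do the others. The average of the right side of (16) is therefore at most $(1+4\kappa)\delta_s\rho_N$, which proves (12).

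*Step 2.* Show that $n\delta_n\le K\rho_n$.

Let $M=\max_{1\le j\le n}j\delta_j$ be attained at $j$. If $j\le2$, then $M\le2\delta_0\le2\rho_n$. Otherwise choose a power $N$ of two with $j/6<N\le j/3$, and put $s=j-2N$. Then $1\le s\le n$ and $Ns\ge j^2/9$. By (12),
$$M^2\le9sN\delta_j^2\le45\kappa\,s\delta_s\,\rho_n\le KM\rho_n.$$

*Step 3.* Show that $\rho_n\le11Kr$, where $r=\|x_n-x_0\|$.

Let $j=\lceil2K\rceil$. Since $\|x_{h+n}-x_h\|\le r$ for all $h$, we have $\rho_{jn}\le\rho_n+jr$. For $h\le n$, Step 2 gives
$$\|x_h-x_0\|\le2jr+\|x_{jn+h}-x_{jn}\|\le2jr+n\delta_{jn}\le2jr+\tfrac12(\rho_n+jr).$$
Hence $\rho_n\le5jr\le11Kr$, and (10) holds.

Finally, $\rho_n\le2\|x_0-p\|$ for every $p\in\operatorname{Fix}(T)$, which gives (11). ∎

**Corollary 8.** *Let $T=T_m\cdots T_1$, where $T_i$ is $\kappa_i$-sectorial, and let $\kappa=\sum_i\kappa_i$. If $p$ is a common fixed point and $R=\|x_0-p\|$, then for $n\ge1$,*
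$$E(x_n,p)\le2R\delta_n\le\frac{180\kappa R^2}{n},\qquad\max_i\|x_n-T_ix_n\|\le\frac{27\kappa R}{\sqrt n}.\tag{17}$$

*Proof.* The first chain follows from $\|x_n-p\|\le R$, Proposition 3(ii) and (11). Put $z_0=x_n$ and $z_i=T_iz_{i-1}$. By (5),
$$\|z_i-z_{i-1}\|^2\le\kappa_i\big(\|z_{i-1}-p\|^2-\|z_i-p\|^2\big).$$
The Cauchy–Schwarz inequality then gives
$$\|z_i-x_n\|^2\le\kappa E(x_n,p).\tag{18}$$
It remains to use $\|x_n-T_ix_n\|\le\|x_n-z_i\|+\|z_{i-1}-x_n\|$. ∎

**Theorem 9.** *Let $T:\mathbb R^d\to\mathbb R^d$ be $\kappa$-sectorial with $\operatorname{Fix}(T)\ne\emptyset$. Then*
$$\sum_{n=0}^\infty\|x_{n+1}-x_n\|\le c_d'\,\kappa\log(2\kappa)\;d(x_0,\operatorname{Fix}(T)),$$
*where $c_d'$ depends only on $d$.*

*Proof.* Put $R=d(x_0,\operatorname{Fix}(T))$, $K=45\kappa$, $\epsilon=1/(2d+2)$ and $q=\epsilon/(11K^2)$. Let $n_0=0$, and let $n_{k+1}$ be the least $n>n_k$ with $\delta_n\le q\delta_{n_k}$. It exists because $\delta_n$ decreases to zero. Write $y_k=x_{n_k}$.

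*Step 1.* Show that $\sum_k\|y_{k+1}-y_k\|\le2c_dR$.

Let $i\le j\le n_k$ and $l\ge n_{k+1}$, so that $\delta_l\le q\delta_j$. By (10) for the orbit starting at $x_i$, we have $(j-i)\delta_j\le11K^2\|x_j-x_i\|$. Therefore
$$\|x_j-x_l\|\le\|x_j-x_{l+j-i}\|+(j-i)\delta_l\le\|x_i-x_l\|+\epsilon\|x_i-x_j\|.\tag{19}$$
Thus $\{y_k\}$ satisfies (8). Its diameter is at most $2R$, and Lemma 4 applies.

*Step 2.* Show that $r_k:=\max_{n_k\le j\le n_{k+1}}\|x_j-y_k\|\le3\|y_k-y_{k+2}\|$.

Use (19) with $i=n_k$, $l=n_{k+2}$ and a maximizing $j$. The triangle inequality gives $r_k\le2\|y_k-y_{k+2}\|+\epsilon r_k$, and $\epsilon\le1/4$.

*Step 3.* Estimate the length between $y_k$ and $y_{k+1}$.

Put $N=n_{k+1}-n_k$ and $a=\delta_{n_k}$, and assume $a>0$. Since $a\le r_k$, inequality (10) gives
$$\delta_{n_k+h}\le\min\Big\{a,\frac{2Kr_k}{h+1}\Big\},\qquad0\le h<N.$$
As $\delta_{n_k+N-1}>qa$, it follows that $N\le2Kr_k/(qa)$. Hence
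$$\sum_{h<N}\delta_{n_k+h}\le\int_0^{2Kr_k/(qa)}\min\{a,2Kr_k/t\}\,dt=2Kr_k\big(1+\log(1/q)\big).$$
Sum over $k$ and use Steps 1 and 2. ∎

The dependence on $\kappa$ is optimal up to the logarithm. Take $m\ge3$ lines through the origin of the plane at angles $i\pi/m$, and $x_0$ on the last line. Then (4) gives $x_n=(-c)^nx_0$ with $c=\cos^m(\pi/m)$. The length is $\|x_0\|(1+c)/(1-c)\ge2m\|x_0\|/\pi^2$, while $\kappa=m$.

### 3.2. The Split Variational Inclusion Problem

**Theorem 10.** *Let $W$ be given by (3), with $\lambda,\xi>0$, $\xi\|A\|^2\le1$ and $1/L\le\gamma<2/L$. Assume that $I-J_\lambda^{B_1}$ and $I-J_\lambda^{B_2}$ have angle constant $\sigma$; for subdifferentials, $\sigma=1$. Then $W$ is $\kappa$-sectorial with*
$$\kappa=2\sigma+\frac{8}{\gamma L(2-\gamma L)}.$$
*Suppose that $\Omega=U\cap\Gamma\ne\emptyset$, and put $R=d(x_0,\Omega)$ and $x_n=W^nx_0$. Then $\|x_{n+1}-x_n\|\le90\kappa R/n$, and each of*
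$$\|x_n-P_C(I-\gamma\nabla f)x_n\|,\qquad\|x_n-J_\lambda^{B_1}x_n\|,\qquad\sqrt\xi\,\|Ax_n-J_\lambda^{B_2}Ax_n\|$$
*is at most $27\kappa R/\sqrt n$. If also $\dim H_1<\infty$, then $\{x_n\}$ has finite length.*

*Proof.* Put $\theta=\gamma L$. By Proposition 3(i), (ii) and (iv), $P_C(I-\gamma\nabla f)$ is $2/(2-\theta)$-sectorial. Part (iii) with $\nu=4/(2+\theta)$ shows that $S$ is $8/(\theta(2-\theta))$-sectorial. Parts (ii) and (iv) then give $\kappa$.

The point $p=P_\Omega x_0$ is fixed by all three factors of $W$, so Theorems 7 and 9 and Corollary 8 apply. The first two residual bounds follow from (17), since the first residual equals $(1-\beta)\|x_n-Sx_n\|$. For the third, apply (7) with $\theta=1$ to the split step. With $\Psi=I-J_\lambda^{B_2}$, it gives
$$E(x_n,p)\ge\xi\langle\Psi Ax_n,Ax_n-Ap\rangle\ge\xi\|\Psi Ax_n\|^2,$$
and (17) applies again. ∎

We next show that the angle hypothesis is forced by the rate. For $c\in Bb$, write $B_{b,c}=B(\cdot+b)-c$. Then $0$ solves (1) with $B_1=0$ and $B_2=B_{b,c}$, and the method of [1] reads
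$$x_{n+1}=x_n+\xi A^*\big(J_\lambda^{B_{b,c}}-I\big)Ax_n.\tag{20}$$

**Theorem 11.** *Let $B$ be maximal monotone on $H_2$ and let $\lambda>0$. The following are equivalent.*

(i) *$\Psi=I-J_\lambda^B$ has bounded angle.*

(ii) *There is $\Lambda\ge1$ such that (20) satisfies $\|x_{n+1}-x_n\|\le\Lambda\|x_0\|/n$ for every $n\ge1$, every $(b,c)$ in the graph of $B$, and all $H_1,A,x_0$ and $\xi>0$ with $\xi\|A\|^2\le1$.*

(iii) *Statement (ii) holds with $H_1$ restricted to $\mathbb R^2$.*

*The least angle constant and the least $\Lambda$ agree up to absolute factors.*

*Proof.* The mapping $(b,c)\mapsto z=b+\lambda c$ is a bijection from the graph of $B$ onto $H_2$, and
$$I-J_\lambda^{B_{b,c}}=\Psi(\cdot+z)-\Psi z.$$
So (i) implies (ii) with $\Lambda=90\sigma$, by Proposition 3(iv) and (11). Clearly (ii) implies (iii).

Assume (iii), and fix a triple $Z$ in $H_2$. Let $V=(v_1,v_2,v_3)$ be the cube roots of unity in $\mathbb R^2$. Choose $z_0$ and a linear $A:\mathbb R^2\to H_2$ with $z_i=z_0+Av_i$. The mapping $g(w)=A^*\Psi(z_0+Aw)$ is monotone and Lipschitzian on $\mathbb R^2$, and
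$$[gV,V]=[\Psi Z,Z],\qquad(gV|V)=(\Psi Z|Z)=:\eta.$$
Let $\Pi$ be the rotation by $\pi/2$. Write each $2\times2$ matrix as $M=M_s+\omega(M)\Pi$ with $M_s$ symmetric.

*Step 1.* Show that the Jacobian $M=g'(w)$, wherever it exists, satisfies
$$|\omega(M)|\le2\Lambda\operatorname{tr}M.\tag{21}$$
For small $\xi$, the iteration of $u\mapsto u-\xi(g(w+u)-g(w))$ has the form (20). Differentiating at its fixed point $0$, we obtain $\|\xi M(I-\xi M)^n\|\le\Lambda/n$. Take $\xi=t/n$ and let $n\to\infty$. Then $\|tMe^{-tM}\|\le\Lambda$ for all $t>0$.

Each eigenvalue $\mu$ of $M$ therefore satisfies $t|\mu|e^{-t\operatorname{Re}\mu}\le\Lambda$ for all $t>0$, whence $|\mu|\le3\Lambda\operatorname{Re}\mu$. Since $M_s$ is positive semidefinite,
$$\omega(M)^2\le\det M_s+\omega(M)^2=\det M\le\Big(\frac{|\mu_1|+|\mu_2|}2\Big)^2\le\Big(\frac{3\Lambda}2\operatorname{tr}M\Big)^2.$$
This proves (21). By Rademacher's theorem and averaging, (21) also holds for the mean $\overline M$ of $g'$ over the disc $D=\{\|w\|\le1/4\}$.

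*Step 2.* Show that $|[gV,V]|\le c\Lambda\eta$ for an absolute constant $c$.

Interpolate affinely, $g(v_i)=a+(P+\omega_0\Pi)v_i$, with $P$ symmetric. The three numbers $\langle P(v_i-v_j),v_i-v_j\rangle$ lie in $[0,\eta]$ and determine $P$ linearly. Hence $\|P\|\le c_0\eta$ for an absolute constant $c_0$.

The mapping $\tilde g=g-a-\omega_0\Pi$ is monotone, and $\|\tilde g(v_i)\|\le c_0\eta$. Given $w\in D$, choose $i$ with $\langle\tilde g(w),v_i\rangle\ge\|\tilde g(w)\|/2$. Then
$$\tfrac14\|\tilde g(w)\|\le\langle\tilde g(w),v_i-w\rangle\le\langle\tilde g(v_i),v_i-w\rangle\le\tfrac54c_0\eta.$$
By the divergence theorem, the mean Jacobian $\overline M-\omega_0\Pi$ of $\tilde g$ has norm at most $8\sup_D\|\tilde g\|\le40c_0\eta$. So $|\omega(\overline M)-\omega_0|\le40c_0\eta$ and $\operatorname{tr}\overline M\le80c_0\eta$. Now (21) gives $|\omega_0|\le200c_0\Lambda\eta$.

Finally, $[PV,V]=0$, so $|[gV,V]|=|\omega_0|\,|[\Pi V,V]|\le9|\omega_0|$. Thus $\Psi$ has angle constant at most $\max\{1,1800c_0\Lambda\}$. ∎

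### 3.3. The Method of Cyclic Projections

**Theorem 12.** *Let $C_1,\dots,C_m\subseteq H$ be nonempty, closed and convex. Let $\{x_n\}$ be generated by (4), let $T=P_{C_m}\cdots P_{C_1}$, and let $n\ge1$.*

(i) *Without further assumptions, $\delta_n\le45m\big(\sum_id(x_0,C_i)^2\big)^{1/2}/\sqrt n$.*

(ii) *If $\operatorname{Fix}(T)\ne\emptyset$, then $\delta_n\le90m\,d(x_0,\operatorname{Fix}(T))/n$. If also $\dim H<\infty$, then $\sum_n\delta_n<\infty$.*

(iii) *If $\Omega=\bigcap_iC_i\ne\emptyset$ and $R=d(x_0,\Omega)$, then $\max_id(x_n,C_i)\le14mR/\sqrt n$.*

(iv) *There is an absolute $c>0$ such that, whenever $m\ge2$ and $n\ge m^2$, some linear subspaces $C_i$ of a Euclidean space and some $x_0\notin\Omega$ satisfy*
$$\frac1m\sum_id(x_n,C_i)^2\ge\frac{c\,m^2R^2}{n},\qquad\delta_n\ge\frac{c\,mR}{2n}.$$

*Proof.* The proof has four steps.

*Step 1.* Prove the upper bounds.

The mapping $T$ is $m$-sectorial, so (ii) follows from Theorems 7 and 9. For $p\in\Omega$, (18) gives
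$$\max_id(x_n,C_i)^2\le mE(x_n,p),\tag{22}$$
and (iii) follows from (17).

For (i), let $C$ be closed and convex and put $r=\|y-P_Cy\|$. The projection inequality gives $\langle y-P_Cy,P_Cy-x_0\rangle\ge-r\,d(x_0,C)$. Thus
$$\|P_Cy-x_0\|^2\le\|y-x_0\|^2-r^2+2r\,d(x_0,C)\le\|y-x_0\|^2+d(x_0,C)^2.$$
Hence $\rho_n^2\le n\sum_id(x_0,C_i)^2$, and (10) applies.

*Step 2.* Reduce (iv) to its first inequality with $m\ge11$.

The second inequality follows from the first by (22) and $E(x_n,P_\Omega x_0)\le2R\delta_n$. We shall take $\|x_0\|=1$, so that $R\le1$.

For $m\le10$, let $C_1$ and $C_2=\dots=C_m$ be two lines in the plane at an angle $\varphi$ with $\sin^2\varphi=1/n$, and let $x_0\in C_m$. Then $d(x_n,C_1)=(1-1/n)^n/\sqrt n\ge1/(4\sqrt n)$, which suffices.

From now on $m\ge11$ and $q=\lfloor(m-2)/3\rfloor$, so that $q\ge\max\{3,m/5\}$. We use complex subspaces, regarded as real ones.

*Step 3.* Realize a slowly damped rotation by $q+2$ projections.

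Let $\zeta=e^{2\pi\mathrm i/q}$ and $\vartheta_k=2\pi k/n$, where $0\le k<q$. Choose $a\in[0,1]$ so that $z=1-a+a\zeta$ has argument $\vartheta_k/q$. In $\mathbb C^2$ put $w_j=(\sqrt{1-a},\sqrt a\,\zeta^{-j})$. The projection of $w_{j-1}$ onto $\mathbb Cw_j$ is $zw_j$, and $w_q=w_0$. So $q$ successive projections multiply $w_0$ by $z^q$.

Since $z$ lies on the chord from $1$ to $\zeta$, and $\tan(\pi/q)\le6/q$,
$$|z|^q=\Big(\frac{\cos(\pi/q)}{\cos(\pi/q-\vartheta_k/q)}\Big)^q\ge e^{-\vartheta_k\tan(\pi/q)}\ge e^{-38/n}.$$
Two more projections, onto a suitably tilted line and back, reduce the modulus to exactly $e^{-38/n}$.

Take the direct sum over $k$. We obtain $q+2$ subspaces of $\mathbb C^{2q}$, the last being a copy $V$ of $\mathbb C^q$. Their successive projections act on $V$ as
$$M=e^{-38/n}\operatorname{diag}(e^{\mathrm i\vartheta_k}).$$

*Step 4.* Add $2q$ subspaces that damp a single direction.

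Let $u=q^{-1/2}(1,\dots,1)\in V$, let $u'\perp V$ be a unit vector, and put
$$V_t=(V\cap u^\perp)\oplus\mathbb C(u\cos t+u'\sin t),\qquad\varphi=\tfrac12e^{-38}q/\sqrt n\le1.$$
Append the subspaces $V_t$ for $t=\varphi/q,2\varphi/q,\dots,\varphi,\dots,\varphi/q,0$, and let any remaining $C_i$ equal $V$. These projections act on $V$ as $D=I-\tau uu^*$, where
$$\tau=1-\cos^{2q}(\varphi/q)\le\varphi^2/q.$$
Thus $T=DM$ on $V$.

Put $y_j=(M^*D)^ju$ and $b_j=M^{*j}u$. Convexity of the squared modulus, applied to the $u$-component, gives
$$\|y_{j+1}-b_{j+1}\|^2\le\|Dy_j-b_j\|^2\le\|y_j-b_j\|^2+\tau|\langle b_j,u\rangle|^2.$$
By Parseval's identity on $\mathbb Z/n\mathbb Z$, we have $\sum_{j<n}|\langle b_j,u\rangle|^2\le n/q$. Hence $\|y_n-b_n\|\le\varphi\sqrt n/q=\frac12e^{-38}$. As $\|b_n\|=e^{-38}$, we get $\|y_n\|\ge\frac12e^{-38}$.

Choose $x_0=y_n/\|y_n\|$. Then $\langle x_n,u\rangle=\langle x_0,y_n\rangle=\|y_n\|$, and so $d(x_n,V_t)=\|y_n\|\sin t$. At least $q/2$ of the appended subspaces have $t\ge\varphi/2$. Since $q\ge m/5$, this proves (iv). ∎

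The two lines in Step 2 also show that the exponent $1/2$ in (i) cannot be improved uniformly. There $d(x_0,C_1)=n^{-1/2}$ and $\delta_n\ge1/(4n)$.

### 3.4. An Implicit Iteration Method

**Theorem 13.** *Let $T:H\to H$ be $\kappa$-sectorial with $\operatorname{Fix}(T)\ne\emptyset$, and let $R=d(x_0,\operatorname{Fix}(T))$. Given an integer $k\ge1$, use the implicit step (9) to define*
$$y_0=T^kx_0,\qquad y_{j+1}=\big(Q_{2^j}\big)^ky_j.$$
*Then, for every $j\ge0$,*
$$\|y_j-T^{k2^j}x_0\|\le\frac{128\,j\kappa R}{\sqrt k}.$$

*Proof.* By Lemma 5 and (11),
$$\|y_{j+1}-x_{k2^{j+1}}\|\le\|y_j-x_{k2^j}\|+\sqrt{2k}\,2^j\delta_{k2^j}\le\|y_j-x_{k2^j}\|+\frac{128\kappa R}{\sqrt k}.$$
The result follows by induction. ∎

**Corollary 14.** *There is a deterministic algorithm with the following property. Its input consists of rational inequalities defining polyhedra $C_1,\dots,C_m\subseteq\mathbb R^d$ with nonempty intersection $\Omega$, a rational point $x_0$, and a rational $\varepsilon\in(0,1)$. It returns $y$ with*
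$$\|y-x_\infty\|\le\varepsilon\,d(x_0,\Omega),$$
*where $x_\infty$ is the limit of (4). Its running time is polynomial in the input length and $1/\varepsilon$. Neither $m$ nor $d$ is fixed.*

*Proof.* Compute $R^2=d(x_0,\Omega)^2$ by Lemma 6(ii). If $R=0$, return $x_0$.

*Step 1.* Choose $j$ and $k$.

By (22) with $p=P_\Omega x_n$ and Lemma 6(i),
$$d(x_{n+1},\Omega)^2\le(1-4^{-s}/m)\,d(x_n,\Omega)^2.$$
Fejér monotonicity gives convergence and $\|x_n-x_\infty\|\le2d(x_n,\Omega)$. We can therefore choose a polynomially bounded $j\ge1$ such that $\|x_n-x_\infty\|\le\varepsilon R/3$ for all $n\ge2^j$. With $k=\lceil(384mj/\varepsilon)^2\rceil$, Theorem 13 gives $\|y_j-x_\infty\|\le2\varepsilon R/3$.

*Step 2.* Show that each implicit step is a convex quadratic program.

The solution of (9) is the point $z_0$ determined by
$$z_0=\alpha u+(1-\alpha)z_m,\qquad z_i=P_{C_i}z_{i-1}\quad(1\le i\le m).$$
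Put $z=(z_1,\dots,z_m)$ and write $\prod_iC_i=\{z:Nz\le b\}$. This system is the variational inequality on that polyhedron for the affine mapping $Mz+r=(z_i-z_{i-1})_{i=1}^m$. The matrix $M$ is monotone, because $\|I-M\|\le1$. Consider the convex quadratic program
$$\text{minimize }\ \langle z,Mz+r\rangle+\langle b,\mu\rangle\quad\text{subject to}\quad Nz\le b,\quad\mu\ge0,\quad Mz+r+N^{\mathsf T}\mu=0.$$
On the feasible set the objective equals $\langle\mu,b-Nz\rangle\ge0$. It vanishes exactly at solutions of the variational inequality together with their multipliers, and such a pair exists. So Lemma 6(ii) computes the step exactly.

*Step 3.* Control the bit length.

Computing $y_j$ takes $km$ projections and $kj$ implicit steps, all nonexpansive and all fixing $\Omega$. After each one, round to a fixed dyadic grid with error at most $\varepsilon R/(3k(m+j))$. The total rounding error is at most $\varepsilon R/3$. All computed points stay within $2R$ of $P_\Omega x_0$, so they have polynomial bit length. The final point is the required $y$. ∎
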